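# The Exact Approximability of the Directed Maximum Integer Multiterminal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum integer multiterminal flow problem (MaxIMTF), one packs as many paths as possible between distinct terminals of a capacitated digraph. Let $k_L$ be the number of terminals that lie on a directed cycle avoiding all other terminals. Bentz gave a $2\log_2(k_L+2)$-approximation algorithm and showed that ratios below $2$ are $\mathcal{NP}$-hard. We close this gap. For $k_L\ge1$, we compute in polynomial time an integer multiterminal flow and a multiterminal cut whose values are within a factor $4-2/\lceil k_L/2\rceil$. For each fixed $k_L\geq 1$, we prove that any smaller ratio for MaxIMTF is $\mathcal{NP}$-hard, even with unit capacities, and that the same number is the integrality gap of the natural linear program. We also show that some half-integral flow always has at least half the value of a minimum multiterminal cut. This gives a 2-approximation algorithm when all capacities are even.

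## 1 Introduction

With one source, one sink and integral capacities, a maximum integer flow has the same value as a minimum cut [5]. With several source-sink pairs in a digraph, little of this survives. Finding two arc-disjoint paths with prescribed ends is $\mathcal{NP}$-hard [6], and so is approximating the maximum integer multicommodity flow within $|A|^{1/2-\epsilon}$, where $A$ is the arc set [9].

The *maximum integer multiterminal flow problem* (MaxIMTF) lies between these two settings. We are given a loopless digraph $G=(V,A)$, positive integer capacities $c$, and a set $T=\{t_1,\dots,t_k\}$ of $k\geq 2$ *terminals*. A *$T$-path* is a directed path between two distinct terminals with no terminal in its interior. A *multiterminal flow* gives nonnegative weights to the $T$-paths, so that the paths through each arc $a$ have total weight at most $c(a)$. Its value is the sum of the weights. MaxIMTF asks for the maximum value $\nu$ of a flow with integer weights, and we write $\nu^*$ for the maximum with real weights. The *minimum multiterminal cut problem* (MinMTC) asks for the minimum capacity $\tau$ of an arc set meeting every $T$-path. Clearly $\nu\le\nu^*\le\tau$.

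In undirected graphs, MaxIMTF is described by Mader's theorem [15, Chap. 73] and is polynomial-time solvable [12]. In digraphs, Garg et al. [7] compute an integer flow and a cut within a factor $2\log_2k$ of each other. Naor and Zosin [14] prove that $\tau\le2\nu^*$, which gives a 2-approximation for MinMTC but no integer flow. Chekuri and Madan [3] simplify this proof and show that its constant is optimal. Costa et al. [4] solve both problems in acyclic digraphs.

The closest work is that of Bentz [1,2]. He calls a terminal *lonely* if some directed cycle contains it and no other terminal. The set of lonely terminals is $T_L$, and $k_L=|T_L|$. He shows that MaxIMTF is tractable if $k_L=0$ or $(k,k_L)=(2,1)$, and he improves the factor of Garg et al. to $2\log_2(k_L+2)$. In [2] he proves that ratio $2-\epsilon$ is $\mathcal{NP}$-hard for $(k,k_L)=(2,2)$ and $(3,1)$. In [1] he asks whether a constant ratio is possible.

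Some constant follows from the folklore argument for maximum directed cut. Make each terminal a source or a sink at random, and compute a maximum flow from the sources to the sinks. Each path of a fractional solution survives with probability $1/4$. Hence $\nu^*\le4\nu$, and [14] gives $\tau\le8\nu$. This leaves the approximation threshold between $2$ and $4$, and loses a further factor $2$ against the cut.

The purpose of this paper is to find the exact constants. For $\ell\ge1$, let
$$\rho(\ell)=4-\frac{2}{\lceil \ell/2\rceil}.$$
The first values are $2,2,3,3,\frac{10}3,\frac{10}3$, and $\rho(\ell)<\min\{4,\,2\log_2(\ell+2)\}$ for all $\ell\geq 1$.

We first prove that, for every pair $(k,k_L)$ outside the two tractable cases of [1], any ratio below $\rho(k_L)$ is $\mathcal{NP}$-hard (Section 2). This raises the general lower bound from $2-\epsilon$ to $4-\epsilon$. We then give a matching algorithm, which returns an integer flow together with a cut at most $\rho(k_L)$ times as large (Section 3). Thus comparing with the cut instead of the optimal flow costs nothing in the worst case. Finally, we show that $\rho(k_L)$ is the largest possible value of both $\nu^*/\nu$ and $\tau/\nu$, and that the inequality of Naor and Zosin already holds for half-integral flows (Section 4). For MinMTC alone, we do not improve the ratio $2$ of [14].

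All our algorithms are deterministic. Paths in digraphs are directed and simple.

## 2 Inapproximability Proof

The idea of the reduction is to surround each terminal by a gadget. On a positive instance, the gadget is no obstacle. On a negative instance, it lets the terminal send flow or receive flow, but not both, and the routing problem collapses to a maximum directed cut problem.

A *cell* is a simple digraph $H$ with four distinct vertices, called its west, east, north and south *ports*. It is *linked* if it contains a west–east path and a north–south path that are arc-disjoint. Deciding whether a cell is linked is $\mathcal{NP}$-complete [6]. All arcs in this section have capacity $1$.

We place copies of $H$ at the crossings of a grid, an idea due to Guruswami et al. [9]. The *grid of order $d$* consists of disjoint copies $H_{p,q}$ of $H$, one for each row $p$ and column $q$ in $\{1,\dots,d\}$, of new vertices $a_p,a'_p,b_q,b'_q$, and of the following arcs.

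- The *horizontal* arcs of row $p$ go from $a_p$ to the west port of $H_{p,1}$, from the east port of $H_{p,q}$ to the west port of $H_{p,q+1}$ for $q<d$, and from the east port of $H_{p,d}$ to $a'_p$.
- The *vertical* arcs of column $q$ go from $b_q$ to the north port of $H_{1,q}$, from the south port of $H_{p,q}$ to the north port of $H_{p+1,q}$ for $p<d$, and from the south port of $H_{d,q}$ to $b'_q$.

**Lemma 1.** *Suppose that the grid contains arc-disjoint paths $P$, from some $a_p$ to some $a'_{p'}$, and $Q$, from some $b_q$ to some $b'_{q'}$. Then $H$ is linked.*

*Proof.* Row and column indices never decrease along a path. For $0\le j\le d$, let $x_j$ be the row of the horizontal arc of $P$ between columns $j$ and $j+1$. Here $j=0$ and $j=d$ refer to the first and last arcs of $P$. Put $y_j=0$ if $j<q$, and $y_j=d+1$ if $j\ge q'$. For $q\le j<q'$, let $y_j$ be the row of the horizontal arc of $Q$ between columns $j$ and $j+1$.

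We have $y_0<x_0$ and $y_d>x_d$, and arc-disjointness gives $x_j\ne y_j$ for all $j$. So some $j$ satisfies
$$y_{j-1}<x_{j-1}\le x_j<y_j .$$
In column $j$, the path $Q$ descends from row $y_{j-1}$ to row $y_j$, where rows $0$ and $d+1$ stand for $b_j$ and $b'_j$. It therefore uses both vertical arcs incident with $H_{x_{j-1},j}$, and crosses this copy from north to south. The path $P$ enters the same copy at its west port. It cannot leave by the vertical arc, so it leaves at the east port. Hence $H$ is linked. □

Now let $K$ be a simple digraph with arcs numbered $1,\dots,d$. Let $\operatorname{dicut}(K)$ be the largest number of arcs leaving a vertex set of $K$. We build an instance $G(K,H)$ as follows. For each vertex $i$ of $K$, take a terminal $t_i$ and a separate grid $\Gamma_i$ of order $d$. If arc number $p$ of $K$ is $(i,j)$, add three arcs:

- an arc from $t_i$ to the vertex $a_p$ of $\Gamma_i$;
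- an arc, called a *link*, from the vertex $a'_p$ of $\Gamma_i$ to the vertex $b_p$ of $\Gamma_j$;
- an arc from the vertex $b'_p$ of $\Gamma_j$ to $t_j$.

**Lemma 2.** *In $G(K,H)$ we have $\tau\le d$. If $H$ is linked, then $\nu=d$. Otherwise, $\nu\le\operatorname{dicut}(K)$.*

*Proof.* The $d$ links form a multiterminal cut, so $\nu\le\tau\le d$.

Suppose that $H$ is linked. For arc number $p$ of $K$, say $(i,j)$, route one unit from $t_i$ along row $p$ of $\Gamma_i$, through the link, and along column $p$ of $\Gamma_j$ to $t_j$. Each copy of $H$ is crossed at most once from west to east and at most once from north to south. The $d$ routes can thus be chosen arc-disjoint.

Suppose that $H$ is not linked, and consider a family of arc-disjoint $T$-paths. A $T$-path starting at $t_i$ enters $\Gamma_i$ at some $a_p$. It cannot return to $t_i$, so it first leaves $\Gamma_i$ through a link, at some $a'_{p'}$. Symmetrically, the last visit to $\Gamma_i$ of a $T$-path ending at $t_i$ runs from some $b_q$ to some $b'_{q'}$. By Lemma 1, no terminal is the start of one path of the family and the end of another.

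Let $S$ be the set of indices $i$ such that a path of the family starts at $t_i$. Every path of the family then ends at some $t_j$ with $j\notin S$. Whatever grids it visits, it uses a link corresponding to an arc of $K$ that leaves $S$. There are at most $\operatorname{dicut}(K)$ such links. □

It remains to choose $K$. For $\ell\ge2$, let $K_\ell$ be the complete digraph on $\{1,\dots,\ell\}$. It has $d=\ell(\ell-1)$ arcs, and $\operatorname{dicut}(K_\ell)=\lfloor\ell^2/4\rfloor$. Let $K_1$ be the path $2\to1\to3$, for which $d=2$ and $\operatorname{dicut}(K_1)=1$. Writing $\ell=2m$ or $\ell=2m-1$, we get in all cases
$$\frac{d}{\operatorname{dicut}(K_\ell)}=\frac{2(2m-1)}{m}=\rho(\ell).\tag{1}$$

Let $G_\ell(H)$ be obtained from $G(K_\ell,H)$ by attaching to each of $t_1,\dots,t_\ell$ a directed triangle through two new vertices. This creates no $T$-path and makes these $\ell$ terminals lonely. If $\ell=1$, the other two terminals are not lonely, since no arc enters $t_2$ and no arc leaves $t_3$. We can also add isolated terminals without changing $\nu$ or $k_L$.

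The construction has polynomial size. By Lemma 2 and (1), an algorithm with ratio below $\rho(\ell)$ returns a flow of value greater than $\operatorname{dicut}(K_\ell)$ exactly when $H$ is linked. We have proved:

**Theorem 1.** *Fix $k$ and $\ell$ such that $k\ge\ell\ge2$, or $\ell=1$ and $k\ge3$. It is $\mathcal{NP}$-hard to approximate* MaxIMTF *within any ratio smaller than $\rho(\ell)$ in simple unit-capacity digraphs with $k$ terminals and $k_L=\ell$. In particular, ratio $4-\epsilon$ is $\mathcal{NP}$-hard in general digraphs for every $\epsilon>0$.*

## 3 Approximation Algorithms

We now match Theorem 1. The algorithm computes a maximum flow and a minimum cut for several bipartitions of the terminals, and keeps the best flow. The main step is to turn the minimum cuts into one multiterminal cut whose capacity is bounded in terms of their *average* capacity.

We first dispose of the terminals that are not lonely, as in [1,4]. Let $R$ be a nonempty set with $T_L\subseteq R\subseteq T$. Replace the vertices of $T\setminus R$ by two new vertices $\sigma$ and $\omega$: each tail in $T\setminus R$ becomes $\sigma$, and each head in $T\setminus R$ becomes $\omega$. Call the result $G'$, and let $T'=R\cup\{\sigma,\omega\}$.

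As sequences of arcs, the $T$-paths of $G$ are exactly the $T'$-paths of $G'$. Indeed, the only possible exception is a $\sigma$–$\omega$ path whose two ends come from the same terminal of $T\setminus R$, and that terminal would be lonely. So the two instances have the same flows and the same cuts.

Let $0<\delta\le1/2$. A list $S_1,\dots,S_N$ of subsets of $R$, with repetitions allowed, is *$\delta$-separating* if

- each element of $R$ belongs to exactly $N/2$ of the sets, and
- for any two distinct elements of $R$, at least $2\delta N$ of the sets contain exactly one of them.

For each $i$, compute in $G'$ a maximum integer flow from $S_i\cup\{\sigma\}$ to $(R\setminus S_i)\cup\{\omega\}$, and let $f_i$ be its value. Decomposing it into paths, and shortening these to $T'$-paths, gives an integer multiterminal flow of value $f_i$. We also obtain a vertex set $X_i$ with $X_i\cap T'=S_i\cup\{\sigma\}$ whose leaving arcs have total capacity $f_i$.

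The next lemma uses a random threshold. Chekuri and Madan [3] use one to round a fractional cut, at the price of a factor $2$. Here we use the sets $X_i$ to give each vertex an interval, and this avoids that loss.

**Lemma 3.** *If the list is $\delta$-separating, there is a multiterminal cut $C$ with*
$$c(C)\le\frac1\delta\cdot\frac1N\sum_{i=1}^Nf_i .$$
*It can be found from the sets $X_i$ with $O((N+\log|V|)(|V|+|A|))$ arithmetic operations.*

*Proof.* For vertices $u,v$ of $G'$, put
$$\mu(v)=\frac{|\{i: v\in X_i\}|}{N},\qquad p(u,v)=\frac{|\{i: u\in X_i,\ v\notin X_i\}|}{N}.$$
Then $\mu(u)-\mu(v)=p(u,v)-p(v,u)$. The function $h(u,v)=p(u,v)+p(v,u)$ is a normalized Hamming distance, so it satisfies the triangle inequality.

Let $D$ be the shortest-path distance in the underlying undirected graph of $G'$ with edge lengths $h$. Then $D\ge h$. In particular $D(t,t')\ge2\delta$ for distinct $t,t'\in R$, and both $\sigma$ and $\omega$ are at distance at least $1/2\ge\delta$ from $R$. Define
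$$r(v)=\max\{0,\ \delta-D(v,R)\},\qquad L(v)=\mu(v)-r(v),\qquad U(v)=\mu(v)+r(v).$$
If $r(v)>0$, let $\pi(v)$ be the unique element of $R$ at distance less than $\delta$ from $v$.

For $\theta\in(\frac12-\delta,\frac12+\delta)$, give each vertex $v$ the label
$$\begin{cases}\textit{high}&\text{if }\theta<L(v),\\ \pi(v)&\text{if }L(v)\le\theta<U(v),\\ \textit{low}&\text{if }\theta\ge U(v).\end{cases}$$
Let $C_\theta$ be the set of arcs $(u,v)$ such that $u$ is not low, $v$ is not high, and $u$ and $v$ have different labels.

*Feasibility.* Each $t\in R$ has $\mu(t)=1/2$ and $r(t)=\delta$, so its label is $t$. Since $L(\sigma)=1$ and $U(\omega)=0$, the vertex $\sigma$ is high and $\omega$ is low. In $G'-C_\theta$, a high vertex reaches only high vertices, and a vertex labelled $t$ reaches only vertices that are high or labelled $t$. No arc enters $\sigma$ or leaves $\omega$. Hence $C_\theta$ meets every $T'$-path.

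*Cost.* Fix an arc $(u,v)$, and write $p=p(u,v)$ and $q=p(v,u)$. We claim that the set of $\theta$ with $(u,v)\in C_\theta$ has measure at most $2p$.

Suppose first that $r(u)>0$, $r(v)>0$ and $\pi(u)\ne\pi(v)$. Then
$$2\delta\le D(\pi(u),\pi(v))\le(\delta-r(u))+(p+q)+(\delta-r(v)),$$
so $r(u)+r(v)\le p+q$. The arc is cut only if $L(v)\le\theta<U(u)$, and
$$U(u)-L(v)=p-q+r(u)+r(v)\le2p .$$

In the remaining case, $u$ and $v$ never receive two different labels from $R$. The arc is then cut only if $u$ is high and $v$ is not, or $v$ is low and $u$ is not. This means that
$$\theta\in[L(v),L(u))\ \cup\ [U(v),U(u)).$$
Let $z=r(u)-r(v)$, so that $|z|\le D(u,v)\le p+q$. We have
$$L(u)-L(v)=p-q-z,\qquad U(u)-U(v)=p-q+z.$$
Each of these two numbers is at most $2p$, and so is their sum. Hence the sum of their positive parts is at most $2p$, which proves the claim.

For $\theta$ uniform in its interval of length $2\delta$, it follows that
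$$\mathbb E[c(C_\theta)]\le\frac1\delta\sum_{a=(u,v)}c(a)\,p(u,v)=\frac1\delta\cdot\frac1N\sum_{i=1}^Nf_i .$$

One run of Dijkstra's algorithm from $R$ gives $r$ and $\pi$. An arc $(u,v)$ enters or leaves $C_\theta$ only at $L(u)$, $U(u)$, $L(v)$ or $U(v)$. A sweep through these values in sorted order therefore finds the cheapest $C_\theta$ within the stated bound. □

We now need a short list with $\delta$ as large as possible. We combine two standard tools, round-robin schedules and pairwise independent bits.

**Lemma 4.** *If $|R|=\ell\ge1$, a $(1/\rho(\ell))$-separating list of at most $\ell(\ell+1)$ sets can be built in polynomial time.*

*Proof.* Let $m=\lceil\ell/2\rceil$. If $\ell$ is odd, add a dummy element to $R$, to be deleted from all sets at the end. Partition the edges of the complete graph on these $2m$ elements into $2m-1$ perfect matchings. Let $b=\lceil\log_2(m+1)\rceil$, so that $2^b\le2m$.

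In each matching, order the two elements of each pair, and index the $m$ pairs by distinct nonzero vectors $y\in\mathbb F_2^b$. For each matching and each $x\in\mathbb F_2^b$, form a set as follows: from the pair $y$, take the first element if $\langle x,y\rangle=0$, and the second otherwise. This gives at most $2m(2m-1)\le\ell(\ell+1)$ sets, and each element is in half of them.

Two given elements are paired in exactly one matching, and there every $x$ separates them. In each other matching they lie in pairs $y\ne y'$, and exactly half of the vectors $x$ separate them. The fraction of sets separating them is thus
$$\frac{1+(2m-2)/2}{2m-1}=\frac m{2m-1}=\frac2{\rho(\ell)}.\qquad\square$$

The set $T_L$ is found by one graph search per terminal. Take $R=T_L$ and the list of Lemma 4, and return the largest of the $N$ flows together with the cut of Lemma 3. The largest $f_i$ is at least the average, which gives our main result.

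**Theorem 2.** *If $k_L\ge1$, one can compute in polynomial time an integer multiterminal flow of some value $f$ and a multiterminal cut $C$ such that*
$$c(C)\le\Bigl(4-\frac2{\lceil k_L/2\rceil}\Bigr)f .$$
*The algorithm uses at most $k_L(k_L+1)$ maximum flow computations. In particular, it is a $\rho(k_L)$-approximation algorithm for* MaxIMTF.

Unless $\mathcal P=\mathcal{NP}$, the best polynomial-time ratio is therefore known for every pair $(k,k_L)$. It is $1$ in the two tractable cases of [1], and $\rho(k_L)$ in all others.

Fewer flow computations suffice if a small loss is allowed. For fixed $\eta>0$, Naor and Naor [13] construct, in time polynomial in $b$, a binary linear code of dimension $b$, length $O(b)$ and relative distance at least $1/2-\eta$. Take $R=T$ and $b=\lceil\log_2k\rceil$, and give the terminals distinct codewords. For each position, list the set of terminals with a $1$ in that position, and also its complement. This list is $(1/4-\eta/2)$-separating, so Lemma 3 gives:

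**Theorem 3.** *For every fixed $\epsilon>0$, an integer multiterminal flow and a multiterminal cut within a factor $4+\epsilon$ of each other can be found with $O(\log k)$ maximum flow computations.*

## 4 Results on the Linear Relaxation

In this section we compare integer, half-integral and fractional flows. We first show that the factor in Theorem 2 is attained, with no complexity assumption.

**Theorem 4.** *For every $\ell\ge1$, there is a unit-capacity instance with $k_L=\ell$ and $\tau=\nu^*=\rho(\ell)\,\nu>0$. Thus $\rho(\ell)$ is the maximum of both $\nu^*/\nu$ and $\tau/\nu$ over the instances with $k_L=\ell$ and $\nu>0$.*

*Proof.* We use a cell that can be crossed fractionally but not integrally, in the manner of the grid example of [8]. Besides its ports, the cell $H_0$ has vertices $z_{pq},z'_{pq}$ for $p,q\in\{1,2\}$. It is the union of the four paths
$$\text{west},\,z_{p1},\,z'_{p1},\,z_{p2},\,z'_{p2},\,\text{east}\qquad(p=1,2),$$
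$$\text{north},\,z_{1q},\,z'_{1q},\,z_{2q},\,z'_{2q},\,\text{south}\qquad(q=1,2).$$
Write $e_{pq}=(z_{pq},z'_{pq})$. Every west–east path uses some arc $(z'_{p1},z_{p2})$, and hence both $e_{p1}$ and $e_{p2}$. Likewise, every north–south path uses both $e_{1q}$ and $e_{2q}$ for some $q$. The two paths share $e_{pq}$, so $H_0$ is not linked. By Lemma 2 and (1), the instance $G_\ell(H_0)$ has $\tau\le d$ and $\nu\le d/\rho(\ell)$.

On the other hand, weight $1/2$ on each of the four paths sends one unit from west to east and one from north to south within the capacities. The $d$ routes in the proof of Lemma 2 can thus be realized fractionally. So $\nu^*=\tau=d\ge\rho(\ell)\nu$, and Theorem 2 gives the reverse inequality on every instance with $k_L=\ell$. □

Allowing halves reduces the worst-case factor to $2$.

**Theorem 5.** *Let $\tau$ be the minimum multiterminal cut value for the capacities $c$. There is an integer multiterminal flow of value at least $\tau$ for the capacities $2c$. Equivalently, there is a half-integral flow of value at least $\tau/2$ for the capacities $c$. It can be found in time polynomial in $|V|$ and $\sum_ac(a)$.*

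This strengthens the inequality $\tau\le2\nu^*$ of [14]. The constant is optimal, since $\tau/\nu^*$ can be arbitrarily close to $2$ [3, Theorem 2.5]. The proof relies on the following result of Iwata and Murota [11], in the algorithmic form of Hirai and Iwamasa [10, Theorem 1.1 and Corollary 2.2].

**Theorem 6 ([10,11]).** *Let the rows and the columns of a matrix $M$ be partitioned into classes of size at most $2$. Suppose that the block of row class $\alpha$ and column class $\beta$ is $x_{\alpha\beta}M_{\alpha\beta}$, where $M_{\alpha\beta}$ is a matrix over a field $\mathbb F$ and the $x_{\alpha\beta}$ are distinct indeterminates. Then*
$$\operatorname{rank}M=\min\Bigl(\sum_\alpha\operatorname{codim}X_\alpha+\sum_\beta\operatorname{codim}Y_\beta\Bigr).$$
*The minimum is over subspaces $X_\alpha\subseteq\mathbb F^{|\alpha|}$ of row vectors and $Y_\beta\subseteq\mathbb F^{|\beta|}$ of column vectors with $X_\alpha M_{\alpha\beta}Y_\beta=0$ for all $\alpha,\beta$. The rank can be computed with polynomially many field operations.*

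In [10] all classes have size $2$. Classes of size $1$ are handled by adding a zero row or column.

*Proof of Theorem 5.* Replace each arc $a$ by $c(a)$ parallel unit arcs, and let $E$ be the set of unit arcs. This does not change $\tau$. Write $e\to e'$ if the head of $e$ is the tail of $e'$ and is not a terminal. Let $\mathbb F$ be the prime field of smallest order greater than $k$, and put
$$u_i=(1,i),\qquad w_i=(i,-1)^{\mathsf T}.$$
Then $u_iw_j=0$ if and only if $i=j$.

We define a matrix $M$, and call its classes *nodes*. Each $e\in E$ has a row node $e^+$ and a column node $e^-$, both of size $2$. These are the *inner* nodes. If $e$ leaves $t_i$, there is also a row node $s_e$ of size $1$, called a *start node of $t_i$*. If $e$ enters $t_j$, there is a column node $z_e$ of size $1$, called a *finish node of $t_j$*. The nonzero blocks $M_{\alpha\beta}$ are:

- the $2\times2$ identity at $(e^+,e^-)$, and at $(e^+,e'^-)$ whenever $e\to e'$;
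- $u_i$ at $(s_e,e^-)$, if $e$ leaves $t_i$;
- $w_j$ at $(e^+,z_e)$, if $e$ enters $t_j$.

Write $\operatorname{rank}M=2|E|+\kappa$. We show that $\kappa\ge\tau$, and then construct $\kappa$ paths.

*Step 1: $\kappa\ge\tau$.* Take subspaces attaining the minimum in Theorem 6. Let $Z_e$ be the space of row vectors annihilating $Y_{e^-}$, so that $\dim Z_e=\operatorname{codim}Y_{e^-}$. The identity blocks give $X_{e^+}\subseteq Z_e$, and $X_{e^+}\subseteq Z_{e'}$ whenever $e\to e'$. Moreover,
$$\kappa=\sum_{e}(\dim Z_e-\dim X_{e^+})+|\{e:X_{s_e}=0\}|+|\{e:Y_{z_e}=0\}| .$$
All terms are nonnegative. Let $C$ be the set of arcs $e$ that contribute a positive amount, so that $|C|\le\kappa$.

Suppose that a $T$-path $e_1,\dots,e_n$ from $t_i$ to $t_j$ avoids $C$. Since $X_{s_{e_1}}\neq 0$, we have
$$u_i\in Z_{e_1}=X_{e_1^+}\subseteq Z_{e_2}=X_{e_2^+}\subseteq\dots\subseteq X_{e_n^+}.$$
Since $Y_{z_{e_n}}\ne0$, we also have $X_{e_n^+}w_j=0$. So $u_iw_j=0$, which contradicts $i\ne j$. Hence $C$ is a multiterminal cut, and $\tau\le\kappa$.

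*Step 2: an auxiliary graph.* The submatrix on the inner nodes is nonsingular, as one sees by keeping only the indeterminates $x_{e^+e^-}$. Its Schur complement has rank $\kappa$. So there is a nonsingular submatrix $M'$ formed by all inner nodes, $\kappa$ start nodes and $\kappa$ finish nodes.

Take a monomial with nonzero coefficient in $\det M'$. Let $\Lambda$ be the undirected bipartite multigraph on the nodes of $M'$ in which the multiplicity of $\alpha\beta$ is the exponent of $x_{\alpha\beta}$. The degree of a node equals its size. Each component of $\Lambda$ is therefore a cycle, possibly a double edge, or a path whose ends are start or finish nodes. (Graphs of this kind are the matchings studied in [10].) We claim:

$(\ast)$ *The two ends of each path component belong to different terminals.*

Set to zero all indeterminates outside the monomial. The resulting matrix $M''$ is still nonsingular. Suppose that both ends of a path component $P$ belong to $t_i$.

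Over the field of rational functions, consider the column vectors that are supported on the column nodes of $P$ and are a multiple of $w_i$ on each inner column node. They form a space whose dimension is the number of column nodes of $P$. Since $u_iw_i=0$, the image of such a vector under $M''$ is supported on the inner row nodes of $P$, and it is a multiple of $w_i$ on each of them.

Deleting the start nodes from $P$ leaves a path that begins and ends with a column node. Thus $P$ has one more column node than it has inner row nodes. So $M''$ has a nonzero kernel, a contradiction. This proves $(\ast)$.

*Step 3: splitting.* Call the edges $e^-e^+$ *diagonal*. Suppose that $e^-$ and $e^+$ are not adjacent in $\Lambda$. Split each of them into two copies, each keeping one of the two incident edges. Then join the copies of $e^-$ to those of $e^+$ by two disjoint diagonal edges. There are two ways to do this, and we show that one of them preserves $(\ast)$.

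Assume first that $e^-$ and $e^+$ lie on different path components, with ends at terminals $t_a\neq t_b$ and $t_{a'}\neq t_{b'}$ respectively. One choice pairs the ends as $\{a,a'\},\{b,b'\}$, and the other as $\{a,b'\},\{b,a'\}$. If the first choice fails, say because $a=a'$, then $a\ne b'$ and $b\ne a'$, so the second works. In every other case, the components containing $e^-$ and $e^+$ have together at most two nodes of degree one. Either choice leaves these nodes as the two ends of a path.

Perform this operation for every such $e$. Each inner node on a path component then has exactly one diagonal and one non-diagonal edge. Ignoring the distinction between copies, the path that begins at a start node has the form
$$s_{e_1},\,e_1^-,\,e_1^+,\,e_2^-,\,e_2^+,\,\dots,\,e_n^-,\,e_n^+,\,z_{e_n},\qquad e_1\to e_2\to\dots\to e_n .$$
By $(\ast)$, the walk $e_1,\dots,e_n$ joins two distinct terminals, so it contains a $T$-path. There are $\kappa$ start nodes, and each inner node has at most two copies. We thus obtain $\kappa\ge\tau$ paths that use each unit arc at most twice.

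*Step 4: running time.* To find $M'$, delete start and finish nodes one at a time as long as the rank is unchanged. Then set indeterminates to zero one at a time as long as $M'$ stays nonsingular. By minimality, the remaining indeterminates are exactly those of a monomial of $\det M'$. An exponent equals $2$ precisely when its edge is the only remaining one at some inner node, and it equals $1$ otherwise. So $\Lambda$ is found by polynomially many rank computations, and Step 3 is constructive. □

**Corollary 1.** *Suppose that every capacity is at least $2$, and let $\lambda=\max_a c(a)/\lfloor c(a)/2\rfloor$. Then $\tau\le\lambda\nu$, and* MaxIMTF *has a polynomial-time $\lambda$-approximation algorithm. Here $2\le\lambda\le3$, and $\lambda=2$ if all capacities are even.*

*Proof.* The minimum cut for the capacities $\lfloor c/2\rfloor$ has value at least $\tau/\lambda$. Theorem 5, applied to these capacities, gives an integer flow of at least this value that respects $c$.

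For the algorithm, compute by linear programming a maximum fractional flow supported on at most $|A|$ paths. If $\nu^*\ge2|A|$, rounding the weights down gives value at least $\nu^*-|A|\ge\nu/2$. Otherwise $\nu<2|A|$, so replacing each $c(a)$ by $\min\{c(a),2|A|\}$ does not change $\nu$ and does not increase $\lambda$. The construction of the first paragraph now runs in polynomial time and gives value at least $\nu/\lambda$. □

## 5 Conclusion and Open Problems

For every $k_L\ge1$, the number $4-2/\lceil k_L/2\rceil$ is the integrality gap of directed MaxIMTF and the largest ratio between a minimum multiterminal cut and a maximum integer flow. Unless $\mathcal P=\mathcal{NP}$, it is also the best approximation ratio achievable in polynomial time. This settles the approximability question of [1].

Three questions remain. First, with even capacities the factor $2$ is optimal relative to the cut, but we have no matching hardness result: can the flow be approximated better in that case? Second, can the flow of Theorem 5 be found in polynomial time when the capacities are written in binary? Third, our lower bounds use digraphs that are not planar in general: what is the best ratio in planar digraphs, a case already raised in [1]?

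## References

1. Bentz, C.: The maximum integer multiterminal flow problem. Proceedings ICCSA 2006, Lecture Notes in Computer Science **3982** (2006) 738–747.
2. Bentz, C.: The maximum integer multiterminal flow problem in directed graphs. Operations Research Letters **35** (2007) 195–200.
3. Chekuri, C., Madan, V.: Simple and fast rounding algorithms for directed and node-weighted multiway cut. Proceedings SODA'16 (2016). arXiv:1507.04674.
4. Costa, M.-C., Létocart, L., Roupin, F.: Minimal multicut and maximal integer multiflow: a survey. European Journal of Operational Research **162** (2005) 55–69.
5. Ford, L.R., Fulkerson, D.R.: Maximal flow through a network. Canadian Journal of Mathematics **8** (1956) 399–404.
6. Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theoretical Computer Science **10** (1980) 111–121.
7. Garg, N., Vazirani, V.V., Yannakakis, M.: Multiway cuts in directed and node weighted graphs. Proceedings ICALP'94, Lecture Notes in Computer Science **820** (1994) 487–498.
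8. Garg, N., Vazirani, V.V., Yannakakis, M.: Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica **18** (1997) 3–20.
9. Guruswami, V., Khanna, S., Rajaraman, R., Shepherd, B., Yannakakis, M.: Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. Proceedings STOC'99 (1999) 19–28.
10. Hirai, H., Iwamasa, Y.: A combinatorial algorithm for computing the rank of a generic partitioned matrix with $2\times2$ submatrices. Proceedings IPCO 2020. Full version, whose numbering we use: arXiv:2004.10443.
11. Iwata, S., Murota, K.: A minimax theorem and a Dulmage–Mendelsohn type decomposition for a class of generic partitioned matrices. SIAM Journal on Matrix Analysis and Applications **16** (1995) 719–734.
12. Keijsper, J.C.M., Pendavingh, R.A., Stougie, L.: A linear programming formulation of Mader's edge-disjoint paths problem. Journal of Combinatorial Theory, Series B **96** (2006) 159–163.
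13. Naor, J., Naor, M.: Small-bias probability spaces: efficient constructions and applications. SIAM Journal on Computing **22** (1993) 838–856.
14. Naor, J., Zosin, L.: A 2-approximation algorithm for the directed multiway cut problem. SIAM Journal on Computing **31** (2001) 477–482.
15. Schrijver, A.: Combinatorial Optimization – Polyhedra and Efficiency. Algorithms and Combinatorics **24**. Springer-Verlag (2003).
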